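# Lower bounds on the polynomial descriptions of NM-matricity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let **NM** be the class of nondegenerate real matrices $M$ of order $n$ for which the Newton-min algorithm solves $0\leqslant x\perp(Mx+q)\geqslant0$ for every $q$ and every initial point. Let $\mathbf{NM}_k$ be the class of those for which it never makes a cycle of $k$ points. Ben Gharbia and Gilbert proved that $\mathbf{NM}_2$ is the class of **P**-matrices, and asked whether the other classes have simple descriptions, free of disjunctions. We give a negative answer for descriptions by polynomial inequalities in the entries of $M$, without auxiliary variables. Whatever their degrees, $2^{\Omega(n^2)}$ alternative systems of inequalities are needed for **NM** and for $\mathbf{NM}_k$ with fixed $k\geqslant4$, and $2^{\Omega(n)}$ are needed for $\mathbf{NM}_3$. The least total degree of a family of polynomials whose signs decide membership in **NM** is $2^{\Theta(n^2)}$. For $\mathbf{NM}_k$, it is $2^{(1+o(1))kn}$ when $k\to\infty$ and $k/n\to0$.

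**Key-words:** Linear complementarity problem, Newton-min algorithm, **NM**-matrix, **P**-matrix, semialgebraic set, lower bound.

## 1 Introduction

The data of a *linear complementarity problem* are a matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$. One looks for a nonnegative vector $x$ such that $Mx+q$ is nonnegative and orthogonal to $x$:
$$\mathrm{LCP}(M,q):\qquad 0\leqslant x\perp(Mx+q)\geqslant0 .$$
We write $[\![1,n]\!]:=\{1,\dots,n\}$. The identity matrix is $\mathrm{Id}$, the basis vectors are $e_i$, the vector of ones is $\mathbf 1$, and $u\cdot v$ is the componentwise product of two vectors. Vector inequalities, strict or not, hold componentwise.

The problem is uniquely solvable for all $q$ exactly when $M$ belongs to the class **P** of matrices with positive principal minors [8]. Ben Gharbia and Gilbert [4, 5; 2013-2019] showed that, among nondegenerate matrices, this class is also characterized by the absence of 2-cycles in the Newton-min algorithm. A property of the algorithm is thereby expressed by a single system of polynomial inequalities.

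In section 5 of [4], they ask whether the absence of longer cycles, and convergence itself, have simple algebraic descriptions too. Their method yields alternative conditions for excluding a given cycle, and they leave open whether these disjunctions vanish once all cycles are excluded together. This paper shows that they do not: for each fixed length $k\geqslant3$, and for convergence, their number grows at least exponentially with $n$. It also determines, up to a constant factor in the exponent, the total degree of the polynomials needed to characterize convergence.

## 2 The Newton-min algorithm and its matrix classes

Suppose that $M$ is *nondegenerate*, i.e., has no zero principal minor. For $I\subseteq[\![1,n]\!]$, the *node* $x^{(I)}$ is the solution to $x_{I^c}=0$ and $(Mx+q)_I=0$. The *Newton-min algorithm* moves from $x$ to the node associated with
$$I(x):=\{i: x_i>(Mx+q)_i\}.$$
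It either reaches a solution or enters a *$k$-cycle*, formed of $k\geqslant2$ distinct nodes. Following [4], $\mathbf{NM}_k$ is the set of nondegenerate matrices that have no $k$-cycle for any $q$, and $\mathbf{NM}:=\bigcap_{k\geqslant2}\mathbf{NM}_k$.

It is known that $\mathbf{NM}\subseteq\mathbf{NM}_2=\mathbf P$ [4, 5], with equality if and only if $n\leqslant2$ [3; 2012]. The class **NM** contains the **M**-matrices [1; 1984] and their small perturbations [11; 2003]. Other sufficient conditions, and other examples of cycles, have been obtained for the equivalent Newton method on absolute value equations [10, 13; 2015-2020]. We know of no earlier lower bound on the descriptions of these classes.

We use two measures for a set $\mathcal C\subseteq\mathbb R^{n\times n}$. All polynomials are real polynomials in the entries of the matrix.

- $\operatorname{dis}(\mathcal C)$ is the least number of *systems* whose solution sets have union $\mathcal C$. A system is a finite conjunction of polynomial inequalities $f>0$ or $f\geqslant0$, of any number and any degrees. Positive parts are not allowed, since they hide disjunctions: $f^+g^+\leqslant0$ means "$f\leqslant0$ or $g\leqslant0$".
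- $\deg(\mathcal C)$ is the least sum of the degrees of finitely many polynomials whose signs determine membership in $\mathcal C$, by any Boolean rule.

A measure is infinite if no such description exists. The theorem of [4] gives
$$\operatorname{dis}(\mathbf{NM}_2)=1\qquad\text{and}\qquad\deg(\mathbf{NM}_2)\leqslant n2^{n-1}.$$
Since recognizing **P** is co-NP-complete [9; 1994], computational hardness is compatible with such a description.

Call $\mathcal C$ *$k$-separating* if $\mathbf{NM}\subseteq\mathcal C$ and $\mathcal C\cap\mathbf P\subseteq\mathbf{NM}_k$. Examples are **NM**, $\mathbf{NM}_k$, and $\mathbf P\cap\mathbf{NM}_k$. Our lower bounds (theorems 4.4 and 5.1) apply to all $k$-separating sets. For **NM** and $n\geqslant11$, these theorems give
$$\operatorname{dis}(\mathbf{NM})\geqslant(3/2)^{\lfloor(n-7)/4\rfloor^2}\qquad\text{and}\qquad2^{\lfloor(n-4)^2/4\rfloor}\leqslant\deg(\mathbf{NM})\leqslant n^23^n2^{n^2}.$$

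The main difficulty is to prove convergence for *all* vectors $q$. We do this with a notion of cycle that passes to the limit. Let $(I_t,x^t,w^t)_{t\in\mathbb Z}$ be a periodic sequence of index sets and vectors, and put $z^t:=x^t-w^t$. An index is *moving* if it belongs to some of the sets $I_t$ but not to all of them, and *fixed* otherwise. The sequence is a *weak cycle* of $M$ if

- (a) $w^t-Mx^t$ does not depend on $t$,
- (b) $x^t_{I_t^c}=0$ and $w^t_{I_t}=0$,
- (c) for each moving $i$, $z_i^t\geqslant0$ when $i\in I_{t+1}$, and $z_i^t\leqslant0$ when $i\notin I_{t+1}$,
- (d) $x^t$ is not constant in $t$.

A cycle of the algorithm gives a weak cycle, with $I_{t+1}=I(x^t)$.

Properties (a)-(d) are preserved by time shifts and positive scalings. They are also preserved by *translating a fixed index* $i$. This means adding a constant to $x_i$ if $i$ is always in $I_t$, or to $w_i$ if it never is, and it changes no $z_j$ with $j\neq i$. If the inequalities in (c) are strict, large translations therefore turn the weak cycle into a cycle of the algorithm.

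By (b), $x_i^t=z_i^t$ if $i\in I_t$, and $x_i^t=0$ otherwise. For a moving index, zero lies between the extreme values of $z_i$. Writing $\operatorname{osc}$ for the maximum minus the minimum over $t$, we get
$$\operatorname{osc}x_i\leqslant\operatorname{osc}z_i\qquad\text{for all }i.\tag{2.1}$$

> **Lemma 2.1 (limits of cycles)** *Let nondegenerate matrices $M_\nu\notin\mathbf{NM}$ converge to $M$. Along a subsequence, the $M_\nu$ have weak cycles that share the same sets $I_t$, satisfy $z_i^t>0$ for all moving $i\in I_{t+1}$, and converge to a weak cycle of $M$.*

PROOF. Choose a cycle for each $M_\nu$. The periods are at most $2^n$, so the sets $I_t$ are independent of $\nu$ along a subsequence. Translate the fixed indices so that $x_i^0=w_i^0=0$ for them. Then every component of $x$ and of $w$ vanishes at some time independent of $\nu$.

Scale so that $\max_t(\|x^t\|+\|w^t\|)=1$, and extract a convergent subsequence. The limit satisfies (a)-(c). If its $x^t$ were constant, so would be $w^t$. Both would then vanish, against the normalization. □

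## 3 Perturbations of a critical circulant matrix

Let $k\geqslant4$ and $K:=[\![1,k]\!]$. Indices in $K$ are taken modulo $k$, and so are times when they are used as indices. Define $C\in\mathbb R^{k\times k}$ by $Ce_i=e_{i+1}$, let $\rho\in(0,1)$ solve $\rho+\rho^2+\dots+\rho^{k-1}=1$, and set
$$Z:=\mathrm{Id}+C+\rho C^2+\dots+\rho^{k-2}C^{k-1}.$$
With $\kappa:=1-\rho^{k-1}$, one has $\rho\kappa=1-\rho$, whence
$$(\mathrm{Id}-\rho C)Z=\kappa(\mathrm{Id}+\rho C).\tag{3.1}$$
For $x=(\mathrm{Id}-\rho C)v$, this gives $x^{\mathsf T}Zx=\kappa(1-\rho^2)\|v\|^2$. Hence $Z\in\mathbf P$.

Up to a positive factor, $Z$ is the complementarity form of the cyclic example of Griewank, Bernt, Radons, and Streubel [10; section 7], taken at the parameter value where its cycle appears. We need to know all its weak cycles. The idea of examining a largest component of the right-hand side comes from Radons [12; 2016], see also [13].

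> **Lemma 3.1 (weak cycles of $Z$)** *Up to a time shift and a positive scaling, every weak cycle of $Z$ satisfies $I_t=\{t\}$ and $x^t=-e_t$.*

PROOF. 1) *A sign formula.* Put $\zeta^t:=\kappa x^t-w^t$, which has the same signs as $z^t$. Let $\sigma_i^t:=1$ if $i\in I_t$, and $\sigma_i^t:=-1$ otherwise. By (a), (b), and (3.1), there is a vector $c$ such that $\zeta_i^t=c_i-\rho\sigma_{i-1}^t\zeta_{i-1}^t$. Applying this relation $k$ times gives
$$(1\pm\rho^k)\,\zeta_i^t=c_i+\sum_{d=1}^{k-1}(-\rho)^d\,\sigma^t_{i-1}\cdots\sigma^t_{i-d}\,c_{i-d}.\tag{3.2}$$
In particular, by (d), some index is moving.

2) *All indices are moving.* Translating a fixed index $j$ changes $c_j$ by an arbitrary amount and affects only $c_j$ and $c_{j+1}$. Going once around $K$ from a moving index, we can thus arrange that $c_j=0$ for all fixed $j$. By (d), $c\neq0$.

Let $i$ maximize $|c_i|$, so that $i$ is moving. By the choice of $\rho$, the sum in (3.2) has absolute value at most $|c_i|$. Hence $\zeta_i^t$ vanishes or has the sign of $c_i$. By (c), it must vanish at some time. This forces $|c_j|=|c_i|$ for all $j$, so no index is fixed.

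3) *The sets $I_t$.* Let $\bar\sigma_j$ be the sign of $c_j$, and put
$$W_t:=\{j:\sigma_j^t\neq\bar\sigma_j\},\qquad D:=\{j:\bar\sigma_{j+1}=1\}.$$
If $i\in W_{t+1}$, the argument of step 2 gives $\zeta_i^t=0$. Every term of the sum in (3.2) then has the sign $-\bar\sigma_i$. This means that $\sigma_{i-1}^t=\bar\sigma_{i-1}\bar\sigma_i$, and that $\sigma_j^t=-\bar\sigma_j\bar\sigma_{j+1}$ for $j\notin\{i-1,i\}$. In terms of the symmetric difference,
$$i\in W_{t+1}\quad\Longrightarrow\quad(W_t\,\triangle\,D)\setminus\{i\}=\{i-1\}.\tag{3.3}$$
For a given $t$, the right-hand side holds for at most one $i$. Thus $|W_t|\leqslant1$ for all $t$. Moreover, every index belongs to some $W_t$, since it is moving.

If $D=K$, then (3.3) gives $|W_t|\geqslant k-2\geqslant2$ for some $t$, which is impossible. So there is a $j\notin D$. Applying (3.3) with $i=j+1$ gives $W_t=\{j\}$ and $D\subseteq\{j+1\}$. Then $j+2\notin D$, and likewise $D\subseteq\{j+3\}$. Hence $D=\varnothing$ and $W_t=I_t$. By (3.3) and periodicity, $I_t=\{t\}$ after a time shift.

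4) *The iterates.* We have found that $w_t^{t-1}=0=w_t^t$. Since $Z_{tt}=Z_{t,t-1}=1$, this gives $x_t^t=x_{t-1}^{t-1}$. The common value is nonpositive by (c) and nonzero by (d). □

We now attach further indices $R:=[\![k+1,n]\!]$ to $Z$, and let them act weakly on it:
$$M=\begin{pmatrix}Z+\frac{\varepsilon\delta}{k}\mathrm{Id}&\varepsilon V\\ U&T\end{pmatrix}.\tag{3.4}$$
In the next two propositions, $M_\nu$ is a sequence of such matrices with $0<\varepsilon_\nu\to0$ and $(\delta_\nu,U_\nu,V_\nu,T_\nu)\to(\delta,U,V,T)$, where $T$ is lower triangular with unit diagonal. The limit matrix is block triangular with diagonal blocks in **P**, so $M_\nu\in\mathbf P$ for large $\nu$.

Denote by $V_t$ the $t$th row of $V$. The *gain* of a sequence $(x^t_R)$ is
$$\sum_{t=1}^kV_t\,(x_R^t-x_R^{t-1}).$$
The propositions show that cycling is governed by the comparison of the gain with $\delta$.

> **Proposition 3.2 (a cycle requires gain)** *If no $M_\nu$ is in **NM**, the weak cycles of lemma 2.1 can be chosen so that $I_t\cap K=\{t\}$, and so that their limit satisfies $x_K^t=-e_t$ and has gain at least $\delta$.*

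PROOF. The $K$-part of the limit satisfies (a)-(c) for $Z$. Suppose that $x_K^t$ is constant, and take the indices $i\in R$ in increasing order. If $x_j$ is constant for all $j<i$, then $z_i$ is constant, by the form of $T$. So is $x_i$, by (2.1). This contradicts (d). Therefore lemma 3.1 applies, and we may assume that $I_t\cap K=\{t\}$ and that $x_K^t=-e_t$ in the limit.

For the weak cycle of $M_\nu$, write $x_K^t=-\gamma_te_t$ for $t\in\mathbb Z$, where $\gamma_t\to1$ as $\nu\to\infty$. By (b) and (c), $w_t^{t-1}\leqslant0=w_t^t$. Hence the quantity
$$\big(M_\nu(x^t-x^{t-1})\big)_t=\gamma_{t-1}-\gamma_t+\varepsilon_\nu\Big[(V_\nu)_t(x_R^t-x_R^{t-1})-\frac{\delta_\nu}{k}\gamma_t\Big]\tag{3.5}$$
is nonnegative.

Sum (3.5) over a period, whose length is a multiple $Nk$ of $k$. Dividing by $\varepsilon_\nu$ and passing to the limit gives $\sum_{t=1}^{Nk}V_t(x_R^t-x_R^{t-1})\geqslant N\delta$. One of the $N$ consecutive groups of $k$ terms has sum at least $\delta$. A time shift by a multiple of $k$ makes it the first group. □

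Given $\gamma\in\mathbb R^k$, a *strict response* of a matrix to $\gamma$ is a $k$-periodic sequence $(I_t\cap R,x_R^t,w_R^t)$ that, with $x_K^t:=-\gamma_te_t$, satisfies (a)-(c) for the indices in $R$, with strict inequalities in (c).

> **Proposition 3.3 (gain produces a cycle)** *Let $(\bar x_R^t)$ be $k$-periodic, with gain larger than $\delta$. Suppose that, for every sequence $\gamma^\nu\to\mathbf 1$ and all large $\nu$, the matrix $M_\nu$ has a strict response to $\gamma^\nu$, and that these responses satisfy $x_R^t\to\bar x_R^t$. Then $M_\nu\notin\mathbf{NM}_k$ for large $\nu$.*

PROOF. The numbers $h_t:=V_t(\bar x_R^t-\bar x_R^{t-1})-\delta/k$ have a positive mean $\bar h$. Choose $\beta\in\mathbb R^k$ with $\beta_t-\beta_{t-1}=h_t-\bar h$ for all $t\in K$, and take the responses to $\gamma^\nu:=\mathbf 1+\varepsilon_\nu\beta$. Then (3.5) equals $\varepsilon_\nu\bar h+o(\varepsilon_\nu)$, which is positive for large $\nu$.

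Set $I_t\cap K:=\{t\}$, and $w_i^t:=(M_\nu(x^t-x^i))_i$ for $i\in K$. Then $x_i^i<0$, $w_i^i=0$, and $w_i^{i-1}<0$. At the other times, $w_i^t\to1-Z_{it}>0$. We obtain a weak cycle of $k$ distinct points with strict inequalities in (c), hence a $k$-cycle. □

## 4 A lower bound on the number of disjunctions

We first show that, for suitable matrices, cycling is equivalent to the solvability of a prescribed system in 0-1 variables.

Consider data $g\in\mathbb R^m$, $G\in\mathbb R^{m\times m}$, $A\in\mathbb R^{p\times m}$, and $b\in\mathbb R^p$. We require that $G$ be strictly lower triangular and that $|G|^{k-3}=0$, where $|G|$ is the entrywise absolute value. For $s\in\{0,1\}^m$, let $y(s)$ be the solution to
$$y=s\cdot(g+Gy).$$
The main case is $G=0$ and $g=\mathbf 1$, in which $y(s)=s$. Define the following matrix of order $k+m+p$:
$$M=\begin{pmatrix}Z+\frac{\varepsilon\delta}{k}\mathrm{Id}&0&\varepsilon(e_3+e_4)\mathbf 1^{\mathsf T}\\ g\,e_3^{\mathsf T}&\mathrm{Id}-G&0\\ \mathbf 1(e_2+e_4)^{\mathsf T}+\varepsilon\, b\,e_3^{\mathsf T}&-\varepsilon A&\mathrm{Id}\end{pmatrix}.\tag{4.1}$$

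> **Proposition 4.1 (cycles and 0-1 systems)** *Fix $k\geqslant4$, $m$, $p$, and a bounded set of data as above. For all sufficiently small $\varepsilon>0$, all data in that set, and all $\delta\in[p-\frac34,p-\frac14]$, the matrix (4.1) is in **P** and the following conditions are equivalent:*
>
> (i) $M\in\mathbf{NM}$,
>
> (ii) $M\in\mathbf{NM}_k$,
>
> (iii) *no $s\in\{0,1\}^m$ satisfies $Ay(s)+b>0$.*

PROOF. If one of the assertions failed for arbitrarily small $\varepsilon$, it would fail along a sequence with $\varepsilon_\nu\to0$ and with convergent data and $\delta_\nu$. This is the setting of section 3, so it suffices to refute such sequences. We have already seen that $M_\nu\in\mathbf P$ for large $\nu$, and (i) ⇒ (ii) holds by definition.

Let $H$ and $L$ be the second and third groups of indices, and write $y^t:=x_H^t$. The gain is $\sum_{j\in L}(x_j^4-x_j^2)$. When $x_K^t=-\gamma_te_t$, condition (a) on $H\cup L$ says that, for some constant vectors $c_H$ and $c_L$,
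$$z_H^t=c_H+Gy^t+[t\equiv3]\,\gamma_t\,g,\tag{4.2}$$
$$z_L^t=c_L+[t\equiv2\text{ or }4]\,\gamma_t\mathbf 1+\varepsilon\big(Ay^t+[t\equiv3]\,\gamma_t\,b\big).\tag{4.3}$$
Here a bracket equals 1 if its condition holds and 0 otherwise, and congruences are modulo $k$.

[(ii) ⇒ (iii)] Suppose that $f:=Ay(s)+b>0$ along the sequence. We may take $s$ independent of $\nu$. Given $\gamma$ close to $\mathbf 1$, we build a strict response.

Let the indices of $H$ be fixed, those with $s_a=1$ being in $I_t$. Take $c_H=0$ and $y^t=[t\equiv3]\gamma_3\,y(s)$. Then $y^t=s\cdot z_H^t$, as (b) requires.

Take $c_L=-\varepsilon\gamma_3f/2$. By (4.3), $z_L^t>0$ for $t\equiv2,3,4$, and $z_L^t<0$ at the other times. Accordingly, put $L$ in $I_t$ exactly for $t\equiv3,4,5$. These responses have a limit, in which $x_L^2=0$ and $x_L^4=\mathbf 1$. Its gain is $p>\delta$, so proposition 3.3 gives a $k$-cycle.

[(iii) ⇒ (i)] Suppose that $M_\nu\notin\mathbf{NM}$, and apply proposition 3.2. Write $s_j^t:=[j\in I_t]$. In the limit, (4.3) gives
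$$z_j^1=z_j^3=c_j\qquad\text{and}\qquad z_j^2=z_j^4=c_j+1\qquad(j\in L).$$
Hence $x_j^4-x_j^2=(s_j^4-s_j^2)(c_j+1)$. If $s_j^4\neq s_j^2$, then (c) forces $c_j=0$. The gain is therefore $\sum_{j\in L}(s_j^4-s_j^2)$. Since it exceeds $p-1$, we have $L\subseteq I_4\setminus I_2$.

Now return to the weak cycle of $M_\nu$, for a large $\nu$. By lemma 2.1, $z_L^3>0\geqslant z_L^1$, and (4.3) gives
$$A(y^3-y^1)+\gamma_3b>0.\tag{4.4}$$
It remains to identify $y^3-y^1$. Let $s:=s_H^3$. For $a\in H$, let $\ell(a)$ be the largest number of indices in a chain $a=a_1,a_2,\dots$ with all $G_{a_ia_{i+1}}\neq0$. By assumption, $\ell(a)\leqslant k-3$. We claim that
$$z_a^t\text{ is constant on }[\![3-k+\ell(a),2]\!]\quad\text{and}\quad y_a^t=s_az_a^t\text{ on }[\![4-k+\ell(a),2]\!].$$

We argue by induction on $\ell(a)$. The first assertion follows from (4.2) and the induction hypothesis, because the last term of (4.2) vanishes on $[\![4-k,2]\!]$. If the constant value of $z_a$ is zero, the second assertion is clear. Otherwise, $s_a^t$ is constant on $[\![4-k+\ell(a),3]\!]$, either by (c) or because $a$ is fixed. The second assertion follows again.

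In particular, $y^1=s\cdot z_H^1$. Since also $y^3=s\cdot z_H^3$, we get
$$y^3-y^1=s\cdot\big(\gamma_3g+G(y^3-y^1)\big),$$
that is, $y^3-y^1=\gamma_3y(s)$. As $\gamma_3>0$, (4.4) contradicts (iii). □

The next lemma turns independent disjunctions into a lower bound. Its proof is an elementary form of the counting argument on fans from real algebraic geometry, see [2; 1996].

> **Lemma 4.2 (independent disjunctions)** *Let $\Phi(\alpha,\tau)$ be a matrix whose entries are polynomials in $\alpha_i$, $1/\alpha_i$, and $\tau_i$, for $i\in[\![1,r]\!]$. Let $\Omega\subseteq(0,\infty)$ be a nonempty open interval and let $\eta>0$. Suppose that, whenever $|\alpha_i|\in\Omega$ and $0<|\tau_i|<\eta$ for all $i$,*
> $$\Phi(\alpha,\tau)\in\mathcal C\quad\Longleftrightarrow\quad\text{for every }i,\ \alpha_i<0\text{ or }\tau_i<0 .$$
> *Then $\operatorname{dis}(\mathcal C)\geqslant(3/2)^r$.*

PROOF. Consider a description of $\mathcal C$ by finitely many systems. An inequality whose polynomial $f$ satisfies $f\circ\Phi\equiv0$ is always true or always false on the image of $\Phi$. We discard the inequality in the first case and its system in the second.

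For the other polynomials, write $f\circ\Phi=\sum_\mu f_\mu(\alpha)\tau^\mu$. Let the integer $N$ exceed all the exponents $\mu_i$. Let $\mu(f)$ be the unique multi-index that minimizes $\sum_i\mu_iN^i$ subject to $f_\mu\neq0$.

Choose $\bar\alpha\in\Omega^r$ such that $f_{\mu(f)}(\sigma\cdot\bar\alpha)\neq0$ for all $f$ and all $\sigma\in\{\pm1\}^r$. Put $\bar\tau_i:=\theta^{N^i}$. For small $\theta>0$ and all $\sigma,\sigma'\in\{\pm1\}^r$,
$$\operatorname{sign}f\big(\Phi(\sigma\cdot\bar\alpha,\sigma'\cdot\bar\tau)\big)=(\sigma')^{\mu(f)}\operatorname{sign}f_{\mu(f)}(\sigma\cdot\bar\alpha).\tag{4.5}$$
Exactly $3^r$ of the pairs $(\sigma,\sigma')$ give a matrix in $\mathcal C$.

Fix one system. Let $\Lambda$ be the multiplicative group of those $\sigma'$ with $(\sigma')^{\mu(f)}=1$ for all its polynomials $f$. Let $S$ be the set of coordinates that are not constant on $\Lambda$, so that $|\Lambda|\leqslant2^{|S|}$. By (4.5), for each $\sigma$, the vectors $\sigma'$ accepted by the system form a coset of $\Lambda$, if there are any. For each $i\in S$, such a coset contains a vector with $\sigma'_i=1$, which forces $\sigma_i=-1$.

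The system therefore accepts at most $2^{r-|S|}|\Lambda|\leqslant2^r$ pairs, and at least $(3/2)^r$ systems are needed. □

Proposition 4.1 does not cover $k=3$. For that case we use the **P**-matrices
$$B(\alpha,\tau):=\begin{pmatrix}1&0&1\\ \alpha&1&0\\0&(1+\tau)/\alpha&1\end{pmatrix},\qquad\alpha\neq0,\quad|\tau|<1.$$
The cycle in point 2 below is, up to scaling, that of [3].

> **Lemma 4.3 (matrices of order three)**
>
> 1) *If $\tau<0$, then $B(\alpha,\tau)\in\mathbf{NM}$.*
> 2) *If $\alpha>0$ and $\tau>0$, then $B(\alpha,\tau)\notin\mathbf{NM}_3$.*
> 3) *If $(\alpha,\tau)$ is close enough to $(-1,0)$, then $B(\alpha,\tau)\in\mathbf{NM}$.*

PROOF. Indices are taken modulo 3. The entries $B_{i+1,i}$ have product $1+\tau$.

1) In a weak cycle, $\operatorname{osc}z_{i+1}=|B_{i+1,i}|\operatorname{osc}x_i$. By (2.1) and $1+\tau<1$, all the oscillations vanish, against (d).

2) Choose $q>0$ with $q_{i+1}<B_{i+1,i}q_i$ for all $i$. The points $x^t=-q_te_t$ form a 3-cycle.

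3) By lemma 2.1, it suffices to show that $B(-1,0)$ has no weak cycle. Suppose it has one. By the relations used in point 1, the oscillations of all $x_i$ and $z_i$ are equal, and we scale them to 1. Then each index belongs to some $I_t$, and $x_i$ and $z_i$ have the same minimum, say $-\theta_i$. Translate the fixed indices so that $\theta_i=\frac12$ for them.

Each component of $\xi:=x+\theta$ and of $\zeta:=z+\theta$ has minimum 0 and maximum 1. Consequently
$$\zeta_2=\xi_1,\qquad\zeta_3=\xi_2,\qquad\zeta_1=1-\xi_3 .$$
Moreover, $\xi_i^t=\zeta_i^t$ if $i\in I_t$, and $\xi_i^t=\theta_i$ otherwise. If $I_t=\{1,2,3\}$, then $\xi^t=\frac12\mathbf 1$. In all other cases,
$$\xi_3^t\in\{\theta_1,\theta_2,\theta_3\},\quad\xi_2^t\in\{\theta_1,\theta_2,1-\theta_3\},\quad\xi_1^t\in\{\theta_1,1-\theta_2,1-\theta_3\}.$$
Each of these three sets must contain 0 and 1. The first two give $\{\theta_1,\theta_2\}=\{0,1\}$, and the third then gives $\theta_3=\theta_1$. In particular, all indices are moving.

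Let $i=1$ if $\theta=(0,1,0)$, and $i=2$ if $\theta=(1,0,1)$. In both cases, $\xi_{i+1}^t$ can reach 0 only at a time when $i\notin I_t$ and $i+1\in I_t$. At such a time, $z_i^{t-1}\leqslant0$ by (c). Since $\theta_i=0$, it follows that $z_i^{t-1}=x_i^{t-1}=0$. Hence $\zeta_{i+1}^{t-1}=0$ and $z_{i+1}^{t-1}=-1$, which contradicts (c). □

We can now answer the question on disjunctions.

> **Theorem 4.4 (number of disjunctions)** *Let $\mathcal C\subseteq\mathbb R^{n\times n}$ be $k$-separating.*
>
> 1) *If $k=3$ and $n\geqslant3$, then $\operatorname{dis}(\mathcal C)\geqslant(3/2)^{\lfloor n/3\rfloor}$.*
> 2) *If $k\geqslant4$ and $n\geqslant k+7$, then $\operatorname{dis}(\mathcal C)\geqslant(3/2)^{h^2}$, where $h:=\lfloor(n-k-3)/4\rfloor$.*
>
> *In particular, **NM** is the solution set of a single system if and only if $n\leqslant2$.*

PROOF. 1) On a block diagonal matrix, the algorithm treats the blocks independently. Such a matrix is in **NM** if all its blocks are. Conversely, a $k$-cycle of one block extends to the whole matrix, with $q=\mathbf 1$ and $x=0$ on the other blocks.

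Let $\Phi$ have the diagonal blocks $B(\alpha_i,\tau_i)$ for $i\leqslant\lfloor n/3\rfloor$, completed by an identity block. By lemma 4.3, lemma 4.2 applies with a small interval $\Omega$ around 1 and a small $\eta$.

2) Let $\alpha,\tau\in[-1,1]^{h\times h}$. Consider the following $p=2h+3$ inequalities in $s',s''\in\{0,1\}^h$:
$$\tfrac12<\mathbf 1^{\mathsf T}s'<\tfrac32,\qquad\mathbf 1^{\mathsf T}s''>\tfrac12,\qquad\alpha s'+2(\mathbf 1-s'')>0,\qquad\tau s'+2(\mathbf 1-s'')>0 .$$
They force $s'=e_j$ for some $j$, and $s''\neq0$. They are therefore solvable if and only if $\alpha_{ij}>0$ and $\tau_{ij}>0$ for some pair $(i,j)$.

Add unused variables to reach $m=n-k-p\geqslant2h$. Apply proposition 4.1 with $G=0$, $g=\mathbf 1$, $\delta=p-\frac12$, and one small $\varepsilon$. The matrix (4.1) is affine in $(\alpha,\tau)$, and lemma 4.2 applies with $r=h^2$, $\Omega=(0,1)$, and $\eta=1$.

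The last assertion follows from point 1 and from $\mathbf{NM}=\mathbf P$ for $n\leqslant2$. □

In point 2, the parameters $\alpha$ and $\tau$ can be taken arbitrarily small. The bound therefore holds even if the description has to be correct only in some neighborhood of one particular **P**-matrix.

Proposition 4.1 has two other consequences. The first concerns regularization. If $M\in\mathbf P$, then $M+\lambda\,\mathrm{Id}\in\mathbf P$ for all $\lambda\geqslant0$. Convergence, in contrast, can be lost and recovered exponentially many times as $\lambda$ increases.

> **Corollary 4.5 (regularization)** *For each $n\geqslant7$, there are $M\in\mathbf{NM}$ and $\mu>0$ such that, for $0\leqslant\lambda\leqslant2^{n-6}\mu$,*
> $$M+\lambda\,\mathrm{Id}\notin\mathbf{NM}\quad\Longleftrightarrow\quad N<\lambda/\mu<N+1\ \text{ for some even integer }N.$$

PROOF. Take $k=4$, $m=n-6$, $p=2$, $\delta=\frac32$, $G=0$, $g=\mathbf 1$, and $\mu=2^{-m}\varepsilon^2$. With $N(s):=\sum_{i=2}^m2^{i-1}s_i$, define $A$ and $b$ by
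$$As=\begin{pmatrix}-s_1-\mu N(s)\\(1+\mu)s_1+\mu N(s)\end{pmatrix},\qquad b=\begin{pmatrix}1\\-1\end{pmatrix}.$$
Let $M$ be the matrix (4.1), and let $0\leqslant\lambda\leqslant\varepsilon^2$.

Divide the last $n-4$ columns of $M+\lambda\,\mathrm{Id}$ by $1+\lambda$. This preserves the signs of $z$ at the nodes, hence the cycles. The result has the form (4.1), with $(\varepsilon,b,\delta)$ replaced by
$$\big(\varepsilon/(1+\lambda),\ (1+\lambda)b,\ (1+\lambda)(\delta+4\lambda/\varepsilon)\big).$$
For small $\varepsilon$, proposition 4.1 applies for all these $\lambda$. Finally, $As+(1+\lambda)b>0$ means that $s_1=1$ and $N(s)<\lambda/\mu<N(s)+1$. □

The second consequence concerns the shapes that **NM** can take on an affine family of matrices.

> **Corollary 4.6 (affine sections)** *For every compact semialgebraic set $X\subseteq\mathbb R^d$, there are an integer $n$ and an injective affine map $\Phi:\mathbb R^d\to\mathbb R^{n\times n}$ such that $X=\Phi^{-1}(\mathbf{NM})$.*

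PROOF. By the finiteness theorem [7; theorem 2.7.2], the open semialgebraic set $\mathbb R^d\setminus X$ is a finite union of sets $O=\{\theta: f_1(\theta)>0,\dots,f_l(\theta)>0\}$. Let $\Delta\geqslant1$ bound all the degrees, and let $m$ be the number of monomials of degrees 1 to $\Delta$. Put $k:=\Delta+3$ and $\eta:=1/(4m)$. After a dilation, $X$ lies in the cube $Q:=(-\eta,\eta)^d$.

Order these monomials by degree. Factor each one as $\pi=\theta_i\pi'$, and define $g$ and $G$ by
$$y_\pi=s_\pi\big(1+\theta_i(y_{\pi'}-1)\big),$$
where $y_{\pi'}$ stands for 2 when $\pi'=1$. These data are affine in $\theta$, and $|G|^\Delta=0$.

For $\theta\in Q$, induction gives $|y_\pi-1|\leqslant1$ and $|y_\pi-s_\pi|\leqslant\eta$. Hence $\sum_\pi y_\pi>m-\frac12$ holds exactly when $s=\mathbf 1$, and then $y_\pi=1+\pi(\theta)$. Add to this inequality the conditions $f_j>0$, written as affine inequalities in $y$. Proposition 4.1 gives a matrix, affine in $\theta$, that for $\theta\in Q$ is in **NM** if and only if $\theta\notin O$.

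Let $\Phi$ be block diagonal, with one such block for each $O$ and with the scalar blocks $\eta\pm\theta_i$. The scalar blocks make $\Phi$ injective and ensure that $\Phi(\theta)\notin\mathbf P$ for $\theta\notin Q$. □

## 5 The degree of a description

We now allow any Boolean rule and count only the degrees of the polynomials. The upper bounds below come from enumerating the index sets. The lower bounds show that this enumeration has the right order in the exponent.

> **Theorem 5.1 (total degree)**
>
> 1) *If $5\leqslant k<n$ and $\mathcal C$ is $k$-separating, then $\deg(\mathcal C)\geqslant2^{(k-4)(n-k)}$.*
> 2) *For $k\geqslant2$, $\deg(\mathbf{NM}_k)\leqslant n^2(3k)^n2^{kn}$. Moreover, $\deg(\mathbf{NM})\leqslant n^23^n2^{n^2}$.*
>
> *Consequently, $\deg(\mathbf{NM})\geqslant2^{\lfloor(n-4)^2/4\rfloor}$ for $n\geqslant6$, and $\log_2\deg(\mathbf{NM}_k)=(1+o(1))kn$ when $k\to\infty$ and $k/n\to0$.*

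PROOF. 1) *A family of matrices.* In (3.4), take $T=\mathrm{Id}$, and write $u_{jt}:=U_{jt}$ and $v_{jt}:=V_{tj}$. For each $j\in R$, fix
$$u_{j1}=0,\quad u_{j2}=u_{j3}=-1,\qquad v_{j3}=1,\quad v_{j1}=v_{j2}=v_{j4}=0 .$$
The remaining entries $(u,v)$ and the number $\delta$ are variables. For each $\varepsilon$, the resulting matrix $M_\varepsilon(u,v,\delta)$ is affine in them. Let $\mathcal O$ be the open set of those $(u,v)$ that satisfy, for all $j$,
$$\tfrac12<|u_{jt}|<1\quad(4\leqslant t\leqslant k),\qquad\sum_{t=5}^k|v_{jt}|<\tfrac18 .$$
On $\mathcal O$, put $\sigma_{jt}:=[u_{jt}>0]$ and
$$\Gamma_j:=1+\sum_{t=5}^kv_{jt}\big(\sigma_{j,t-1}u_{jt}-\sigma_{j,t-2}u_{j,t-1}\big),\qquad\Gamma:=\sum_{j\in R}\Gamma_j .$$
Note that $\Gamma_j\geqslant\frac34$. We claim that, for fixed $(u,v)\in\mathcal O$, fixed $\delta$, and all small $\varepsilon>0$,
$$\delta>\Gamma\ \Longrightarrow\ M_\varepsilon\in\mathbf{NM},\qquad\qquad\delta<\Gamma\ \Longrightarrow\ M_\varepsilon\in\mathbf P\setminus\mathbf{NM}_k.\tag{5.1}$$

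*Proof of the claim.* For the first implication, it suffices to show that the limit in proposition 3.2 has gain at most $\Gamma$. Fix $j\in R$ and drop it from the notation. In the limit, $z^t=c+u_t$ for some constant $c$, and $x^t=s^tz^t$ with $s^t:=[j\in I_t]$. The contribution of $j$ to the gain is
$$(s^3-s^2)(c-1)+\sum_{t=5}^kv_t(x^t-x^{t-1}).\tag{5.2}$$
By (2.1), $\operatorname{osc}x\leqslant2$, so the sum is at most $\frac14$. If the first term is at most $\frac12$, then (5.2) is at most $\Gamma_j$.

Suppose that the first term exceeds $\frac12$, so that $j$ is moving. The case $(s^2,s^3)=(0,1)$ is impossible, since it gives $c=z^1\leqslant0$. Hence $(s^2,s^3)=(1,0)$ and $0\leqslant c<\frac12$. Then $z^t$ has the sign of $u_t$ for $2\leqslant t\leqslant k$, and (c) gives $s^t=\sigma_{t-1}$ for $3\leqslant t\leqslant k$. Thus (5.2) equals
$$\Gamma_j-c\Big(1-\sum_{t=5}^kv_t(s^t-s^{t-1})\Big),\tag{5.3}$$
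which is again at most $\Gamma_j$.

For the second implication, fix $c\in(0,\frac12)$. For $\gamma$ near $\mathbf 1$, the rules $z_j^t:=c+\gamma_tu_{jt}$ and $j\in I_{t+1}\Leftrightarrow z_j^t>0$ define a strict response. In the limit $\gamma\to\mathbf 1$, each $j$ contributes (5.3) to the gain. For small $c$, the gain exceeds $\delta$, and proposition 3.3 applies. This proves (5.1).

*Counting roots.* Suppose that polynomials of total degree $d$ determine membership in $\mathcal C$. Compose them with $M_\varepsilon$, and let $F_\varepsilon(u,v,\delta)$ be the product of the compositions that are not identically zero. Normalize its coefficient vector to have norm 1. Along a sequence $\varepsilon\to0$, the $F_\varepsilon$ converge to a nonzero polynomial $F$ of degree at most $d$.

Fix $(u,v)\in\mathcal O$ and $\eta>0$. By (5.1), for small $\varepsilon$, membership in $\mathcal C$ changes as $\delta$ runs through $[\Gamma-\eta,\Gamma+\eta]$. Hence $F_\varepsilon(u,v,\cdot)$ has a zero in this interval, and so does $F(u,v,\cdot)$. Letting $\eta\to0$ gives $F(u,v,\Gamma)=0$ on $\mathcal O$.

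Each choice of the $(k-4)(n-k)$ bits $\sigma_{jt}$, for $j\in R$ and $4\leqslant t\leqslant k-1$, occurs on a nonempty open subset of $\mathcal O$. On that subset, $\Gamma$ is a polynomial $\Gamma^\sigma(u,v)$. Therefore $F(u,v,\Gamma^\sigma(u,v))$ vanishes identically. The $\Gamma^\sigma$ are distinct, because the coefficient of $v_{jt}u_{jt}$ in $\Gamma^\sigma$ is $\sigma_{j,t-1}$. As a nonzero polynomial in $\delta$ over the field $\mathbb R(u,v)$, $F$ thus has at least $2^{(k-4)(n-k)}$ roots. This number is at most $d$.

2) *The upper bounds.* The $k$-cycles correspond to the orbits of exact period $k$ of the map $I\mapsto I(x^{(I)})$. Consider the linear forms
$$q\mapsto(\det M_{II})\,\big(x^{(I)}-Mx^{(I)}-q\big)_i,\qquad I\subseteq[\![1,n]\!],\quad i\in[\![1,n]\!].$$
By Cramer's rule, their coefficients are polynomials in $M$ of degree at most $n-1$. For nondegenerate $M$, the $n$ forms attached to one set $I$ are linearly independent.

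We use the following fact. If finitely many linear forms span the dual of $\mathbb R^n$, then the set of sign vectors they take is determined by the signs of their $n\times n$ determinants. This is the statement that a chirotope determines its covectors [6; sections 1.2 and 3.5]. Here each determinant has degree at most $n(n-1)$ in $M$.

Membership in **NM** is therefore determined by the signs of the principal minors and of $\binom{n2^n}{n}\leqslant3^n2^{n^2}$ determinants. For $\mathbf{NM}_k$, treat each of the $2^{kn}$ sequences of $k$ index sets separately. Each one requires at most $\binom{kn}{n}\leqslant(3k)^n$ determinants. Adding the total degree $n2^{n-1}$ of the principal minors gives both bounds.

The lower bound for **NM** is point 1 with $k=\lfloor n/2\rfloor+2$. The estimate for $\mathbf{NM}_k$ follows by comparing points 1 and 2. □

## 6 Discussion and perspectives

For each fixed $k\geqslant3$ and large $n$, the class $\mathbf{NM}_k$ has no description by one system, so $\mathbf{NM}_2=\mathbf P$ is exceptional in this respect. Theorem 5.1 also rules out natural candidates that do use disjunctions. For instance, for large $n$, the signs of all the minors of $M$ cannot characterize **NM**. Adding all comparisons between products of a bounded number of minors does not help, since these polynomials have total degree $2^{O(n)}$.

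The bounds concern descriptions without auxiliary variables. They do not limit conditions that are only sufficient for convergence. Our matrices are nonsymmetric, and we have not studied the restriction of the classes to symmetric matrices.

Three questions remain open to us. The ratio $n^{-2}\log_2\deg(\mathbf{NM})$ lies asymptotically between $\frac14$ and 1, and we do not know whether it has a limit. We do not know whether $\operatorname{dis}(\mathbf{NM}_3)$ is also $2^{\Omega(n^2)}$. Finally, corollary 4.5 shows that **NM** is not star-shaped with respect to the identity when $n\geqslant7$, but it does not decide whether **NM** is connected.
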